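\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,theorem,natbib}

\theoremstyle{change}
\theorembodyfont{\slshape}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theorembodyfont{\upshape}
\newtheorem{exa}[thm]{Example}
\newenvironment{proof}[1][Proof]{\par\smallskip\textbf{#1: }}{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TV}{d_{\textup{TV}}}
\newcommand{\KL}{\textup{KL}}
\newcommand{\loc}{\textup{loc}}
\newcommand{\iid}{i.\,i.\,d.}

\begin{document}
\parindent 0cm
\parskip 1ex

\title{Transcripts and the Markov Property in Smooth Ergodic Time Series: A Characterization and Nonparametric Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
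\maketitle

\begin{abstract}
The transcript between two successive ordinal patterns (OPs) of length $m$ merges several OPs of length $m+1$ into one symbol. We study what this merging discards as $m\to\infty$. The processes considered are stationary and ergodic, with a positive marginal density and bounded Fisher information per observation. No mixing condition is imposed. Within this class, the transcript distributions determine the process up to an increasing transformation. Our main result is that such a process is a first-order Markov chain if and only if OPs with the same transcript become equally likely in total variation, their first and last ranks being kept within fixed quantile ranges. Transcripts thus take over the role that transition counts have for finite-state chains. Consequently, rearranging the data while preserving the transcript turns any statistic into an asymptotically exact test of the Markov property, without a bandwidth or an estimate of the transition law. Under an additional logarithmic moment, we obtain a rank test that keeps its level asymptotically and is consistent against every non-Markov process in the class.
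\end{abstract}

\section{Introduction}

Ordinal patterns (OPs) describe a window of a time series by the order of its values \citep{bandt02}. Being permutations, two OPs can be divided by one another, and their quotient is called a transcript \citep{monetti09,amigo12}; see \citet{amigo26} for a survey. Recently, \citet{weiss26a,weiss26b} used the transcripts of successive OPs of length $m=3$ to test and monitor serial independence. In the simulations of \citet{weiss26a}, these tests were often more powerful than earlier OP-based tests.

This raises the question of which information about serial dependence a transcript keeps. For $m=3$, the six transcripts split the 24 OPs of length~4 into groups of sizes $2,2,2,7,7,4$ \citep[Table~1]{weiss26a}. Within a group, the OPs are equally likely if the process is independent and identically distributed (\iid). Nothing is lost by recording only the group as long as this remains true. For which dependent processes does it remain true?

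We answer the question for long OPs and \emph{regular} processes. These are the stationary ergodic processes with a positive marginal density and bounded Fisher information per observation (Section~\ref{secReg}). Our results for this class are as follows.
\begin{itemize}
\item The transcript distributions of all lengths determine the process up to an increasing transformation (Theorem~\ref{thmIdent}).
\item Given the transcript and the quantile ranges containing the first and last ranks, the OP is asymptotically uniformly distributed \emph{if and only if the process is a first-order Markov chain} (Theorem~\ref{thmMain}). The quantile ranges are fixed in advance and only serve to control the tails.
\item Hence conditional tests calibrated for \iid\ data are asymptotically exact under every regular Markov chain. If a logarithmic moment exists, one rank test of the Markov property is asymptotically valid and consistent against all regular alternatives (Theorem~\ref{thmTests}).
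\end{itemize}

The closest earlier results concern discrete state spaces. There, paths of a Markov chain with the same initial state and transition counts are equally likely \citep{whittle55}. Among recurrent processes, this characterizes mixtures of Markov chains \citep{diaconis80}, and it yields exact tests \citep{besag13,pethel14}. For continuously distributed data, the observed transitions determine the path, so conditioning on them leaves nothing to permute. The tests of \citet{ait10}, \citet{chen12} and \citet{zhou23} instead estimate conditional distributions by smoothing or by neural networks, and their theory assumes mixing. Our tests need neither estimation nor mixing but, unlike the last two, are restricted to univariate series.

Continuing a series from a nearby observation is familiar from the local bootstrap \citep{papa02}. For \iid\ observations, \citet{kim22} justify local permutation tests by comparison with a binned distribution, and we use a comparison of this kind. Here, however, the rearrangements cross many bin boundaries, and the resulting changes of the likelihood must be shown to cancel. Mixing is replaced by an entropy argument in the spirit of \citet{guo88}.

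Section~\ref{secPre} describes the OPs that share a transcript and defines regular processes. Section~\ref{secDist} treats the marginal distribution of long transcripts, and Section~\ref{secCond} the conditional distribution of the OP. Tests are derived in Section~\ref{secTests}, and Section~\ref{secConc} concludes.

\section{Preliminaries}\label{secPre}

\subsection{Patterns having the same transcript}

Put $n=m+1$, and let $R=(R_1,\ldots,R_n)$ be the ranks of $X=(X_1,\ldots,X_n)$, assumed free of ties. The OP of $X$ is the sorting permutation $R^{-1}$, so we also call $R$ a \emph{pattern}. Let $\pi_1,\pi_2$ be the OPs of $(X_1,\ldots,X_m)$ and $(X_2,\ldots,X_n)$. In the convention of \citet{weiss26a}, their transcript is $\tau(j)=\pi_1^{-1}(\pi_2(j))$. It maps the rank of $X_{t+1}$ in the second window to the rank of $X_t$ in the first. In other words, $\tau$ is the rank permutation of the lag plot $\{(X_t,X_{t+1})\}$.

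We call $(R_t,R_{t+1})$ a \emph{step}, with \emph{tail} $R_t$ and \emph{head} $R_{t+1}$. Write $a=R_1$, $b=R_n$, and $\iota_c(j)=j+\one(j\geq c)$. The two window ranks above are $\iota_a^{-1}(R_{t+1})$ and $\iota_b^{-1}(R_t)$. So the steps of $R$ are the pairs
\begin{equation}\label{steps}
\big(\iota_b(\tau(j)),\ \iota_a(j)\big),\qquad j=1,\ldots,m.
\end{equation}
If $(a,b)$ is replaced by any $(a',b')$ with $a'\neq b'$, then \eqref{steps} defines a directed graph on $\{1,\ldots,n\}$. It consists of a path from $a'$ to $b'$ and possibly some cycles. Call $(a',b')$ \emph{admissible} if there are no cycles. In that case, listing the vertices along the path gives a pattern $R'$ with transcript~$\tau$. This proves the following statement, which is related to the cyclic encoding of OPs by \citet{elizalde09}.

\begin{prop}
The patterns with transcript $\tau$ correspond bijectively to the admissible pairs $(a',b')$ of first and last rank.
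\end{prop}

In passing from $R$ to $R'$, each end of a step moves by at most one rank:
\begin{equation}\label{shift}
\text{a head $i$ moves to $i-1$ if $a<i\leq a'$, and to $i+1$ if $a'\leq i<a$.}
\end{equation}
Other heads stay, and tails obey the same rule with $b,b'$. Hence the step that entered $i$ in $R$ is followed in $R'$ by the step that left $i+e(i)$ in $R$, where
\begin{equation}\label{offset}
e(i)=\one(i>a')-\one(i>a)-\one(i>b')+\one(i>b).
\end{equation}
This holds for all $i$ at distance more than 2 from $a,a',b,b'$.

Adjacent order statistics can be far apart in the tails. We therefore fix a partition of $(0,1)$ into intervals, called \emph{strata}. Each stratum must have its closure in $(0,1)$, and each compact subset of $(0,1)$ must meet only finitely many strata. One may take the cut points $10^{-j}$ and $1-10^{-j}$, $j\geq1$. Rank $i$ belongs to the stratum containing $i/(n+1)$.

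The \emph{class} $[R]$ consists of the patterns with transcript $\tau$ for which $a'$ lies in the stratum of $a$, and $b'$ in that of $b$. Draw $R^*$ uniformly from $[R]$, and let the \emph{surrogate} $X^*$ be the rearrangement of $X$ with ranks $R^*$. With $\TV$ denoting the total variation distance between laws, put
$$
\delta_n=\TV(R,R^*).
$$
This is the expected distance between the conditional law of $R$, given its class, and the uniform law on that class. For \iid\ data, $\delta_n=0$.

\subsection{Regular processes}\label{secReg}

A stationary ergodic process $(X_t)_{t\in\mathbb Z}$ is called \emph{regular} if, possibly after a strictly increasing transformation, it takes values in $\cX=\mathbb R$ or $\cX=(0,1)$ and satisfies two conditions.
\begin{description}
\item[(R1)] There is $J<\infty$ such that each $(X_1,\ldots,X_n)$ has a density $f_n$ with $\sqrt{f_n}$ in the Sobolev space $H^1(\cX^n)$ and $4\int(\partial_t\sqrt{f_n})^2\leq J$ for $t=1,\ldots,n$.
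\item[(R2)] The continuous version of $f=f_1$ is positive on $\cX$.
\end{description}
We always work on this scale. ``Markov'' means Markov of first order.

\begin{exa}\label{exReg}
(a) Consider a causal stationary ergodic solution of
$$X_t=g(X_{t-1},\ldots,X_{t-p})+s(X_{t-1},\ldots,X_{t-p})\,\epsilon_t,$$
with $g,s$ Lipschitz, $\inf s>0$, and \iid\ standard normal $\epsilon_t$. Given the past up to time~0, each partial derivative of the log-density is a sum of at most $p+1$ terms bounded by multiples of $1+\epsilon_i^2$. Since Fisher information is convex, the process is regular. This includes the AR(1) and ARCH(1) examples of \citet{weiss26a}.

(b) A stationary Gaussian process is regular if it has a spectral density with integrable reciprocal. Indeed, the information in coordinate $t$ is the reciprocal of the conditional variance of $X_t$ given the other coordinates, and Kolmogorov's interpolation formula bounds this variance from below. Long memory is allowed.
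\end{exa}

By the Cauchy--Schwarz inequality, $\int|\partial_tf_n|\leq\sqrt J$. So $f_n$, as a function of its $t$th argument with values in $L^1(\cX^{n-1})$, has a bounded and uniformly continuous version. From $\sup_{x_1}f_n\leq\int(f_n+|\partial_1f_n|)\,dx_1$, we also get
\begin{equation}\label{apart}
f\leq1+\sqrt J,\qquad P(|X_1-X_n|\leq\eta)\leq2\eta\,(1+\sqrt J)\quad(n\geq2).
\end{equation}

Let $F$ be the marginal distribution function and $U_t=F(X_t)$. For given $k$, let $\nu_x$ be the law of $(U_{-k},\ldots,U_k)$ given $X_0=x$. Let $\tilde\nu_x$ be obtained from $\nu_x$ by making past and future independent while keeping the law of each. Both are weakly continuous in $x$. For continuous $\psi$ on $[0,1]^{2k+1}$, define
$$
d_\psi(x)=\nu_x(\psi)-\tilde\nu_x(\psi),\qquad
G=\{x\in\cX:\ d_\psi(x)\neq0\text{ for some $k$ and $\psi$}\}.
$$
Thus $G$ is the open set of levels at which the Markov property fails. By (R2), the process is Markov if and only if $P(X_1\in G)=0$.

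\section{Distributional Properties of Long Transcripts}\label{secDist}

From now on, $(X_t)$ is regular, and $c,C$ denote positive constants not depending on $n$.

\subsection{Frequencies within Small Cells}

For $h=2^{-j}$, divide $\cX$ into the \emph{cells} $[vh,(v+1)h)$ of level $j$, labelled by integers $v$. Time $t$ is a \emph{visit} to $v$ if $X_t$ lies in that cell. Let $P$ be the law of $X$. Let $Q_h$ be the law obtained by redrawing each coordinate independently and uniformly within its cell.

\begin{lem}\label{lemKL}
The Kullback--Leibler divergence satisfies $\KL(P\,\|\,Q_h)\leq nJh^2$.
\end{lem}

\begin{proof}
The standard Gaussian measure in any dimension satisfies $\textup{Ent}(g^2)\leq2E|\nabla g|^2$, where $\textup{Ent}(Z)=E[Z\ln Z]-E[Z]\ln E[Z]$ \citep{gross75}. Apply $h\Phi$ to each coordinate, with $\Phi$ the normal distribution function. This gives the same inequality, with constant $h^2/\pi$, for the uniform law on a cube of side $h$. Take $g=\sqrt{f_n}$ and sum over the cubes.
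\end{proof}

Henceforth, $h=2^{-j_n}$ satisfies $n^{-2/3}\leq h<2n^{-2/3}$, and $Q=Q_h$. Pinsker's inequality gives $\TV(P,Q)\leq Cn^{-1/6}$, so convergence in probability means the same under $P$ and $Q$. The next lemma extends the ergodic theorem to these shrinking cells.

\begin{lem}\label{lemLLN}
Let $\varphi$ be continuous on $[0,1]^{2k+1}$ and $0<s\leq1$. Uniformly in $x\in\cX$, in probability,
$$
\frac1{nh}\sum_{k<t\leq sn-k}\varphi(U_{t-k},\ldots,U_{t+k})\,\one(X_t\text{ is in the cell of }x)\ \longrightarrow\ s\,f(x)\,\nu_x(\varphi).
$$
\end{lem}

\begin{proof}
First replace $\varphi(\cdots)$ by the indicator $Y_t$ that $(X_{t-k},\ldots,X_{t+k})$ lies in a given union of cubes of level $j_0$. For $j\geq j_0$, let $D_j(x)$ be the left-hand side computed with cells of level $j$ and normalized by $n2^{-j}$.

Suppose a cell of level $j$ has $N>0$ counted visits, of which $N'$ and $N''$ fall into its two halves. Then $|\sqrt{2N'}-\sqrt N|\leq|N'-N''|/\sqrt N$. Let $Z_j$ be the maximum of $(N'-N'')^2/N$ over these cells, or zero if there are none. It follows that
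$$\big\|\sqrt{D_{j+1}}-\sqrt{D_j}\big\|_\infty^2\leq2^jZ_j/n.$$
Under $Q_{2^{-j}}$, given the cells of level $j$, the difference $N'-N''$ is a sum of $N$ independent fair signs. Hence $\exp\{(N'-N'')^2/(4N)\}$ has mean at most $\sqrt2$, and $\exp(Z_j/4)$ has mean at most $2n$. The entropy inequality $E_PZ\leq\KL(P\|Q')+\ln E_{Q'}\exp Z$ and Lemma~\ref{lemKL} give $E_PZ_j\leq4nJ4^{-j}+4\ln(2n)$. Summing over levels,
\begin{equation}\label{chain}
E_P\big\|\sqrt{D_{j_n}}-\sqrt{D_j}\big\|_\infty\leq C\Big(2^{-j/2}+\sqrt{\ln n/(nh)}\Big).
\end{equation}
For fixed $j$, the ergodic theorem shows that $D_j$ converges to the cell averages of $g(x)=sf(x)E[Y_0\,|\,X_0=x]$. The convergence is uniform by Scheff\'e's lemma. As $j\to\infty$, these averages converge uniformly to $g$, by the continuity noted before \eqref{apart}. Together with \eqref{chain}, this proves the claim for $Y_t$.

Finally, $\varphi(F(\cdot),\ldots,F(\cdot))$ is bounded and uniformly continuous, so it is a uniform limit of finite linear combinations of such indicators. The case $Y_t\equiv1$ controls the approximation error.
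\end{proof}

Let $\cC$ be the sequence of cells of $X_1,\ldots,X_n$. Let $n_v$ be the number of visits to $v$, let $x_v$ be its midpoint, and put $V_t=F(x_v)$ if $t$ visits $v$. The ergodic Glivenko--Cantelli theorem gives
\begin{equation}\label{GC}
\max_t|R_t/n-V_t|\to0\quad\text{in probability.}
\end{equation}
By Lemma~\ref{lemLLN}, the following hold in probability, uniformly over the cells $v$ meeting a fixed compact subset of $\cX$:
\begin{description}
\item[(E1)] $n_v/(nh)-f(x_v)\to0$;
\item[(E2)] over the visits $t$ to $v$, the empirical law of $(V_{t-k},\ldots,V_{t+k})$ approaches $\nu_{x_v}$ weakly;
\item[(E3)] over these visits, the empirical law of $t/n$ approaches the uniform law.
\end{description}
These are properties of $\cC$ alone. Under $Q$, given $\cC$, the visits to each cell are ranked in uniformly random order, independently across cells.

\subsection{Identification of the Process}

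\begin{thm}\label{thmIdent}
Two regular processes have the same transcript distribution for every $m$ if and only if their transforms $(U_t)$ have the same law.
\end{thm}

\begin{proof}
Only necessity needs proof. Fix $k$, draw $j$ uniformly from $\{1,\ldots,m\}$, and put $W=(j,\tau^{-1}(j),\ldots,\tau^{-k}(j))/m$. The law of $W$ depends only on that of $\tau$.

Identify index $j$ with rank $\iota_b(j)$. By \eqref{steps}, $\tau^{-1}$ then sends $R_t$ to $\iota_b(\iota_a^{-1}(R_{t+1}))$. This equals $R_{t+1}$ unless $R_{t+1}$ lies between $a$ and $b$, in which case it is the adjacent rank on the side of $a$. So $W$ records a walk that starts at a uniform time and follows the series. Whenever it arrives between $X_1$ and $X_n$, it jumps to the observation of adjacent rank and continues from there.

For an interval $I\subset(0,1)$, define a law $\lambda_I$ on $(0,1)^{k+1}$ as follows. Run $(U_t)$ from time~0. At each later visit to $I$, continue according to the conditional law given the current value only. Let $g$ denote the joint densities of consecutive $U_t$. Then $\lambda_I$ has density $g_S(u)$ at $u=(u_0,\ldots,u_k)$, where
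$$
S=\{0<i<k:u_i\in I\}=\{i_1<\cdots<i_p\},\qquad
g_S(u)=\prod_{l=0}^pg(u_{i_l},\ldots,u_{i_{l+1}}),
$$
with $i_0=0$ and $i_{p+1}=k$. In particular, $\lambda_I$ is continuous in the endpoints of $I$.

Under $Q$, the conditional law of $W$ given $\cC$ approaches $\lambda_I$ weakly in probability, where $I$ lies between $V_1$ and $V_n$. To see this, use \eqref{GC} and induction on the number of jumps. The initial stretch has the required limit by the ergodic theorem. At a jump in a cell $v$ not used before, the adjacent rank belongs to a uniformly chosen other visit to $v$, except with probability $1/n_v$. By (E2), the next stretch has asymptotically the conditional law given $X_0=x_v$. This holds locally uniformly in $x_v$, and that law is continuous in $x_v$. At each stage the limit law has a density. Hence we may neglect the events of leaving a large compact set, repeating a cell, or hitting the cell of $X_1$ or $X_n$. This completes the induction.

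By ergodicity, the Ces\`aro averages of the laws of $(U_1,U_n)$ converge to the law of two independent uniforms. So the Ces\`aro limit of the laws of $W$ has density
$$
\sum_{S\subset\{1,\ldots,k-1\}}w_S(u)\,g_S(u).
$$
Here $w_S(u)$ is the probability that, among $u_1,\ldots,u_{k-1}$, exactly those indexed by $S$ lie between two independent uniforms. These weights do not depend on the process, and $w_\emptyset>0$. The function $g_\emptyset$ is the density of $(U_0,\ldots,U_k)$, while all other terms involve shorter blocks. Induction on $k$ recovers all finite-dimensional laws.
\end{proof}

\section{Asymptotics of Patterns Given Their Transcript}\label{secCond}

We now come to the main result.

\begin{thm}\label{thmMain}
A regular process is Markov if and only if $\delta_n\to0$. More precisely:
\begin{itemize}
\item[(a)] If it is Markov, then even $\TV(X,X^*)\to0$. If also $\cX=(0,1)$ and $\inf f>0$, this remains true without strata, that is, with $R^*$ uniform on all patterns having transcript $\tau$.
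\item[(b)] In general, $\delta_n\geq P(X_1\in G,\,X_n\in G)-o(1)$. Hence $\limsup\delta_n\geq P(X_1\in G)^2$, and $\delta_n\to1$ if $P(X_1\in G)=1$.
\end{itemize}
\end{thm}

For Gaussian processes, conditional covariances do not depend on $x$, so $G$ is empty or equal to $\mathbb R$. In Example~\ref{exReg}(b), therefore, $\delta_n\to0$ for AR(1) processes, including white noise, and $\delta_n\to1$ for all others.

\subsection{Markov Processes}\label{secMarkov}

\begin{proof}[Proof of Theorem~\ref{thmMain}(a)]
We pass to a discretized chain and show that its likelihood is nearly constant on the whole class.

\emph{Step 1: discretization.} Let $\mu(v)$ and $\mu(v,w)$ be the cell probabilities of $X_1$ and $(X_1,X_2)$. Put $p(v,w)=\mu(v,w)/\mu(v)$ and $\kappa(v,w)=p(v,w)/\mu(w)$. Let $M$ be the law with density
\begin{equation}\label{q}
q(x)=h^{-n}\prod_{t=1}^n\mu(v_t)\prod_{t=1}^{n-1}\kappa(v_t,v_{t+1}),
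\end{equation}
where $v_t$ is the cell of $x_t$. Under $M$, the cells form a stationary Markov chain, which we extend to times $0$ and $n+1$. Given this sequence $\cC$, the orders within cells are again independent and uniform. Let bars denote cell averages. The Markov property and Lemma~\ref{lemKL} give
$$
\KL(P\|M)=(n-1)\KL(f_2\|\bar f_2)-(n-2)\KL(f_1\|\bar f_1)\leq2nJh^2,
$$
so $\TV(P,M)\leq Cn^{-1/6}$.

Let $K\subset\cX$ be a compact interval and $\cV$ the set of cells meeting $K$. Choose $c$ with $f\geq2c$ on these cells for large $n$, and put $\ell=cnh$. Let $\Omega'$ be the event that $n_v\geq\ell$ for all $v\in\cV$. Let $\Omega\subset\Omega'$ require in addition that all ranks in the strata of $a$ and $b$ belong to cells of $\cV$. By (E1), \eqref{GC}, and the conditions on the strata, $\limsup P(\Omega^c)$ is arbitrarily small if $K$ is large. If $\cX=(0,1)$ and $\inf f>0$, we may instead take $K=\cX$ and $\Omega=\Omega'$ and drop the strata; then $P(\Omega^c)\to0$ by Lemma~\ref{lemLLN}. Write $E'[Z]=E_M[Z\one_{\Omega'}]$.

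\emph{Step 2: moving one end of a step.} Fix $s\in\{-1,1\}$. For $v,v+s\in\cV$, put
$$
\zeta(v,w)=\sqrt{\frac{\kappa(v+s,w)}{\kappa(v,w)}}-1,\qquad
H_v^2=\sum_w\Big(\sqrt{p(v+s,w)}-\sqrt{p(v,w)}\Big)^2.
$$
If $w$ has law $p(v,\cdot)$, then $\zeta(v,w)$ has mean $-H_v^2/2$ and second moment at most $H_v^2$. The vector $\sqrt{p(v,\cdot)}$ is the normalization of $y_v=\sqrt{\mu(v,\cdot)}$, so $H_v\leq2\|y_{v+s}-y_v\|/\|y_v\|$. We have $\|y_v\|^2\geq ch$. Grouping into cells decreases the Hellinger distance, so the translation bound in $H^1$ gives $\sum_v\|y_{v+s}-y_v\|^2\leq h^2J/4$. As $|\cV|\leq C/h$,
\begin{equation}\label{H}
\sum_vH_v^2\leq Ch,\qquad\sum_vH_v\leq C.
\end{equation}

Let $w_v$ be the cell that follows the highest (if $s=1$) or lowest (if $s=-1$) observation in $v$, and put $\zeta_v=\zeta(v,w_v)$. Given $\cC$, the $\zeta_v$ are independent, and $w_v$ is a uniform pick among the successors of the $n_v$ visits to $v$. Hence
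$$
E'[\zeta_v^2]\leq n\mu(v)H_v^2/\ell\leq CH_v^2.
$$
The successors of consecutive visits to $v$ are \iid\ with law $p(v,\cdot)$. So $E[\zeta_v|\cC]$ is a sample mean of \iid\ variables, with a random sample size that is at least $\ell$ on $\Omega'$. Sample means form a reverse martingale, and Doob's inequality yields
$$
E'\big|E[\zeta_v|\cC]\big|\leq H_v^2/2+2H_v/\sqrt\ell.
$$
Now apply Doob's inequality, given $\cC$, to the partial sums of $\zeta_v-E[\zeta_v|\cC]$. With \eqref{H}, we obtain
\begin{equation}\label{single}
E'\Big[\max_I\Big|\sum_{v\in I}\zeta_v\Big|+\sum_v\zeta_v^2\Big]\leq C\big(h^{1/2}+\ell^{-1/2}\big)\leq Cn^{-1/6},
\end{equation}
where $I$ runs through all intervals of cells. By time reversal, the same holds for the variables $\zeta_w'$ that describe moving a head.

\emph{Step 3: moving both ends.} Call a step \emph{double} if each of its ends is the highest or lowest observation in a cell of $\cV$. On $\Omega'$, given $\cC$, this has probability at most $C/\ell^2$. For $v,w\in\cV$, let $\omega(v,w)$ be the maximum of $|\sqrt{\kappa(v',w')/\kappa(v,w)}-1|$ over $v',w'\in\cV$ with $|v'-v|\leq1$ and $|w'-w|\leq1$. Note that
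$$\sum_w\mu(w)\big(\sqrt{\kappa(v+s,w)}-\sqrt{\kappa(v,w)}\big)^2=H_v^2,$$
and that $ch\leq\mu(v)\leq Ch$ on $\cV$. Changing one argument at a time and using \eqref{H} gives $\sum_{v,w\in\cV}\mu(v,w)\,\omega(v,w)^2\leq Ch^2$. Therefore,
\begin{equation}\label{double}
E'\Big[\sum_{\text{double steps}}\omega(v_t,v_{t+1})\Big]\leq Cnh/\ell^2\leq Cn^{-1/3}.
\end{equation}

\emph{Step 4: the likelihood ratio.} On $\Omega$, let $x'$ be any rearrangement of $x$ in its class. By \eqref{shift}, an end of a step changes its cell only if it is highest in the cell and moves up, or lowest and moves down. It then enters the adjacent cell, since no cell of $\cV$ is empty. The cells left by tails form an interval $I$, with a common direction of movement. Those left by heads likewise form an interval $I'$. By \eqref{q},
$$
\sqrt{q(x')/q(x)}=\prod_{v\in I}(1+\zeta_v)\,\prod_{w\in I'}(1+\zeta'_w)\,\prod\frac{1+\theta_1}{(1+\theta_2)(1+\theta_3)}.
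$$
The last product runs over the double steps of which both ends change cells, and each $|\theta_i|$ is at most the value of $\omega$ for that step.

Let $S$ be the sum of the random quantities in \eqref{single}, for both ends and both directions, and in \eqref{double}. If $S\leq1/4$, all factors are positive, and $|\ln(1+z)-z|\leq z^2$ for $|z|\leq1/2$ gives $|\ln(q(x')/q(x))|\leq CS$. The density $q^*(x)$ of the surrogate law $M^*$ is the average of $q(x')$ over the class. Thus $(1-q^*/q)_+\leq CS$ on $\Omega$, which is trivial if $S>1/4$. It follows that $\TV(M,M^*)\leq M(\Omega^c)+Cn^{-1/6}$. Taking surrogates does not increase total variation distances, so
\begin{equation}\label{rate}
\TV(X,X^*)\leq P(\Omega^c)+Cn^{-1/6}.
\end{equation}
Here $C$ depends only on $J$, $c$, and the length of $K$. Let $n\to\infty$ and then enlarge $K$.
\end{proof}

\subsection{Non-Markov Processes}\label{secNon}

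For the converse, we show that the observed pattern can be told apart from nearly all other members of its class. A small part of the class suffices. Let $r$ be the power of two with $\ln n\leq r<2\ln n$, and cut the ranks into consecutive blocks of length $r$. Let $A$ and $B$ be the blocks containing $a$ and $b$. The \emph{local class} $[R]_\loc$ consists of the members of $[R]$ with $a'\in A$ and $b'\in B$. Local classes partition each class.

We work under $Q$. Let $v,w$ be the cells of $X_1,X_n$. With probability tending to one, $v\neq w$ by \eqref{apart}, and $n_v,n_w\geq n^{1/4}$ by (E1). The orders within these two cells are uniform, and $r^2/n^{1/4}\to0$. So, for fixed $k$, the following also hold with probability tending to one:
\begin{equation}\label{generic}
\begin{array}{l}
\text{all ranks in $A$ belong to visits to $v$, and all ranks in $B$ to visits to $w$;}\\
\text{the times with ranks in $A\cup B$ are pairwise more than $k$ apart.}
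\end{array}
\end{equation}
By \eqref{GC}, we may further assume that each of $A,B$ lies within one stratum.

\begin{lem}\label{lemSize}
For every regular process, $|[R]_\loc|\to\infty$ in probability.
\end{lem}

\begin{proof}
Fix a power of two $r_0$, and let $A_0\subset A$ and $B_0\subset B$ be the blocks of length $r_0$ containing $a$ and $b$. Condition on $\cC$ and on these blocks, which we may assume to lie within the rank ranges of $v$ and $w$. Then $a,b$ are independent and uniform on $A_0,B_0$. The remaining ranks in these blocks are occupied by samples without replacement from the other visits to $v$ and $w$. By (E3), their rescaled times are asymptotically \iid\ uniform. So the order in which $R$ runs through $A_0\cup B_0$ is asymptotically uniform on the $r_0^2\,(2r_0-2)!$ orders that start in $A_0$ and end in $B_0$.

Such an order is itself a pattern of length $2r_0$. For $(a',b')\in A_0\times B_0$, rule \eqref{shift} only moves ends within $A_0\cup B_0$. The stretches of $R$ between visits to this set thus behave like single steps. Hence $(a',b')$ is admissible for $R$ exactly if it is admissible for the short pattern.

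The short patterns have at most $(2r_0-1)!$ different transcripts. So at most $L\,(2r_0-1)!$ of them have $L$ or fewer admissible pairs in $A_0\times B_0$. This gives $\limsup Q(|[R]_\loc|\leq L)\leq2L/r_0$, and $r_0$ is arbitrary.
\end{proof}

Next, we measure the effect of joining a past to the wrong future. If rank $i$ belongs to time $t$, put $V_i^-=(V_{t-k},\ldots,V_{t-1})$ and $V_i^+=(V_{t+1},\ldots,V_{t+k})$, with undefined entries set to zero. For $e\in\{\pm1,\pm2\}$, let
$$
\xi_i^e=\psi(V_i^-,V_t,V_i^+)-\psi(V_i^-,V_t,V_{i+e}^+).
$$

\begin{lem}\label{lemDrift}
Let $d_\psi\geq\gamma>0$ on a compact set $K\subset\cX$. Uniformly over $e$ and over the intervals $I$ of ranks whose cells meet $K$,
$$
\sum_{i\in I}\xi_i^e\ \geq\ \gamma|I|/2-O_P(\ln n).
$$
For intervals with an endpoint at or next to $a$ or $b$, the last term can be replaced by $O_P(1)$.
\end{lem}

\begin{proof}
Condition on $\cC,a,b$. If $i$ and $i+e$ belong to the same cell and differ from $a,b$, they are occupied by two distinct uniformly chosen visits. By (E1) and (E2), the mean of $\xi_i^e$ is then at least $\gamma-o_P(1)$, uniformly in $i$. Only $O(1)+o_P(1)|I|$ ranks in $I$ are not of this kind. So, on an event of probability tending to one, all these sums have conditional mean at least $3\gamma|I|/4-C$.

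Reveal the occupants of the at most $|I|+2$ ranks involved one at a time. Two choices for the next occupant can be coupled by one transposition, which changes a bounded number of summands. The resulting martingale has bounded increments. By Azuma's inequality, the sum is below $\gamma|I|/2$ with probability at most $C\exp(-c|I|)$. There are at most $n^2$ intervals, and a bounded number of each length have an endpoint at or next to $a$ or $b$. A union bound over the long intervals and the boundedness of $\xi_i^e$ give both claims.
\end{proof}

For $R'\in[R]_\loc$, define
$$
T_\psi(R')=\sum_{k<t\leq n-k}\psi(R'_{t-k}/n,\ldots,R'_{t+k}/n)\,\one(R'_t\in A\cup B).
$$
Let $p_\psi(R)$ be the proportion of $R'\in[R]_\loc$ with $T_\psi(R')\geq T_\psi(R)$. Enumerate the polynomials with rational coefficients in $3,5,7,\ldots$ variables as $\psi_1,\psi_2,\ldots$, and put $p_\loc=\min_l2^lp_{\psi_l}$. By a union bound,
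\begin{equation}\label{valid}
\text{$p_\loc\leq u$ holds for at most a proportion $u$ of each local class.}
\end{equation}

\begin{prop}\label{propLoc}
For every regular process and $u>0$, we have $P(X_1\in G,\ X_n\in G,\ p_\loc>u)\to0$.
\end{prop}

\begin{proof}
First fix $\psi$, $\gamma$, and $K$ as in Lemma~\ref{lemDrift}, and suppose that $X_1,X_n\in K$. By \eqref{generic}, the $k$ ranks before and after each visit to $A\cup B$ stay together and unchanged in every $R'\in[R]_\loc$. Hence \eqref{offset} and \eqref{GC} give, uniformly in $R'$,
\begin{equation}\label{diff}
T_\psi(R)-T_\psi(R')=\sum_{i:\,e(i)\neq0}\big(\xi_i^{e(i)}+o_P(1)\big)+O(1).
\end{equation}
The sum runs over the interval between $a$ and $a'$ and the interval between $b$ and $b'$, and $e$ is constant on each. By Lemma~\ref{lemDrift},
\begin{equation}\label{drift}
T_\psi(R)-T_\psi(R')\geq\gamma\,(|a'-a|+|b'-b|)/4-O_P(1).
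\end{equation}
So only $O_P(1)$ members have $T_\psi(R')\geq T_\psi(R)$. By Lemma~\ref{lemSize}, $p_\psi\to0$ in probability on $\{X_1,X_n\in K\}$.

For distinct $x,y\in G$, there is a rational polynomial with $d_\psi(x)>0$ and $d_\psi(y)>0$. Indeed, take one polynomial for each point, interpolate linearly between them in the central variable, and round the coefficients. By \eqref{apart}, for each $\varepsilon>0$ there is a compact subset of $G^2$, disjoint from the diagonal, that misses at most $\varepsilon$ of $P((X_1,X_n)\in G^2)$ for all $n$. It is covered by finitely many sets $K\times K$ of the above kind, each with $\psi$ among the $\psi_l$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}(b)]
By \eqref{valid}, $P(p_\loc(R^*)\leq u)\leq u$. Proposition~\ref{propLoc} thus gives $\delta_n\geq P(X_1\in G,X_n\in G)-u-o(1)$ for every $u>0$. By ergodicity, the Ces\`aro averages of $P(X_1\in G,X_n\in G)$ converge to $P(X_1\in G)^2$.
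\end{proof}

\section{Nonparametric Tests}\label{secTests}

\subsection{Testing for Serial Independence}

Theorem~\ref{thmMain} suggests that transcripts lose nothing against Markov alternatives. To make this precise for local alternatives, take $K=\cX=(0,1)$ and $c=1/2$ in \eqref{rate}, without strata. The derivation of that bound used only the Fisher information of $f_2$. Moreover, $P(\Omega^c)\to0$ for \iid\ uniform data, and hence under contiguous laws. We obtain the following result.

\begin{cor}
For each $n$, let $X$ come from a stationary Markov chain with uniform marginals and bivariate density $g_n$, where $\sqrt{g_n}$ is bounded in $H^1((0,1)^2)$. Suppose the laws of $X$ are contiguous to the \iid\ laws. For any rank test $\phi_n(R)\in[0,1]$, let $\bar\phi_n(\tau)$ be its average over the patterns with transcript $\tau$. Then both tests have the same size under the \iid\ null, and the difference of their powers tends to zero.
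\end{cor}

\subsection{Testing for the Markov Property}

Let $T$ be any real statistic of $X$, not necessarily based on ranks. With $X'$ running through the rearrangements of $X$ whose ranks lie in $[R]$, put
$$
p_T=\frac{\#\{X':T(X')>T(X)\}+Z\cdot\#\{X':T(X')=T(X)\}}{|[R]|},
$$
where $Z$ is an independent uniform variable on $(0,1)$. The class can be listed by checking at most $n^2$ pairs for admissibility, each in $O(n)$ operations. A simple choice of $T$ is the lag-2 Spearman statistic $T_{\textup S}=n^{-2}\sum_{t=2}^{n-1}R_{t-1}R_{t+1}$.

A single transcript may miss a violation of the Markov property if $X_1$ and $X_n$ lie outside $G$. We therefore also define an \emph{omnibus test}. Let $p_{ij}$ be the value of $p_\loc$ for the window $(X_i,\ldots,X_{n+1-j})$. The test rejects if $p_{ij}\leq\alpha\,2^{-i-j}$ for some $1\leq i,j\leq\sqrt{\ln n}$.

\begin{thm}\label{thmTests}
Let $(X_t)$ be regular and $0<\alpha<1$.
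\begin{itemize}
\item[(a)] If $(X_t)$ is Markov, then $\sup_T|P(p_T\leq\alpha)-\alpha|\to0$. If it is \iid, the level is exact for all $n$.
\item[(b)] If $\textup{Cov}(U_{-1},U_1\,|\,X_0=x)>0$ for all $x\in\cX$, then $p_{T_{\textup S}}\to0$ in probability. If this covariance is always negative, the same holds for $-T_{\textup S}$.
\item[(c)] If $(X_t)$ is Markov and $E\ln(1+|X_1|)<\infty$ on the scale of (R1), the omnibus test rejects with probability at most $\alpha+o(1)$. If $(X_t)$ is not Markov, it rejects with probability tending to one.
\end{itemize}
\end{thm}

\begin{proof}
(a) When computed from $X^*$, the P-value is exactly uniform. So the error is at most $\TV(X,X^*)$, and Theorem~\ref{thmMain}(a) applies.

(b) Take $\psi(u_{-1},u_0,u_1)=u_{-1}u_1$, so that $d_\psi$ is the conditional covariance. We work under $Q$. Outside an event of arbitrarily small probability, $|a-b|\geq\eta n$ for some fixed $\eta>0$, and all ranks in the strata of $a,b$ belong to cells meeting a fixed compact interval $K$. On $K$, we have $d_\psi\geq\gamma>0$.

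Equation \eqref{diff} holds for $T_{\textup S}$ and all $R'\in[R]$, because moving ranks by one changes each summand by $O(1/n)$. If $|a'-a|+|b'-b|\leq|a-b|$, then \eqref{drift} follows as before. Otherwise, \eqref{offset} gives
$$
\sum_i|e(i)|=\min\big\{|a'-a|+|b'-b|,\ |a-b|+|a'-b'|\big\}\geq\eta n.
$$
So $\{e\neq0\}$ has at least $\eta n/2$ elements, and it splits into at most three intervals on which $e$ is constant. By Lemma~\ref{lemDrift}, with probability tending to one, $T_{\textup S}(R')<T_{\textup S}(R)$ for all these $R'$. The numerator of $p_{T_{\textup S}}$ is therefore $O_P(1)$, and the denominator diverges by Lemma~\ref{lemSize}. For negative covariance, use $-\psi$.

(c) First consider one window of length $n$ under the law $M$ of Section~\ref{secMarkov}. Let $D$ be the event that each of $A,B$ lies within the rank range of one cell. This event is invariant under rearrangements in the local class. On $D$, these rearrangements leave \eqref{q} unchanged. By \eqref{valid},
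$$
P(p_\loc\leq u)\leq u+M(D^c)+Cn^{-1/6}.
$$
Put $L=n^{1/9}$. Call $t$ \emph{sparse} if the cell of $X_t$ has at most $L$ visits during $t,\ldots,t+n-1$. Each cell has at most $L$ sparse visits in $\{1,\ldots,n\}$. By stationarity,
$$
M(1\text{ is sparse})\leq M(|X_1|>L)+\frac Ln\Big(\frac{2L}h+2\Big)=o(1/\ln n),
$$
where we used the moment condition. If time~1 is not sparse, then $A$ leaves the rank range of its cell with conditional probability at most $2r/L$. The same applies to $B$ by time reversal. Hence $P(p_\loc\leq u)\leq u+o(1/\ln n)$, uniformly in $u$. Summing over the at most $\ln n$ windows proves the level.

If the process is not Markov, then $P(X_1\in G)>0$. By ergodicity, for large fixed $i_0$, both the first $i_0$ and the last $i_0$ observations contain a point of $G$ with probability arbitrarily close to one. Apply Proposition~\ref{propLoc} to these $i_0^2$ windows.
\end{proof}

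\begin{exa}
For a Gaussian process, the covariance in Theorem~\ref{thmTests}(b) has the sign of the partial autocorrelation at lag~2. So the two-sided test based on $T_{\textup S}$ detects every regular Gaussian process for which this partial autocorrelation is nonzero. Its level remains asymptotically correct for nonlinear Markov chains such as the ARCH(1) process of Example~\ref{exReg}.
\end{exa}

\section{Conclusions}\label{secConc}

For regular processes, the transcript distributions determine the serial dependence completely. Given a long transcript and the strata of the end ranks, the OP is asymptotically uniform exactly when the process is Markov. Transcript methods therefore extend from the \iid\ null to the null of all regular Markov chains, with a conditional reference distribution that does not depend on the chain.

These results concern long transcripts, and the tests use the transcript of essentially the whole sample. They do not compare the power of tests with fixed $m=3$. The level statements of Theorem~\ref{thmTests} hold for each chain, and are not claimed to be uniform over all chains. The omnibus test shows that consistency against all regular alternatives is possible, but it uses few observations and is not designed for small samples. Finite-sample behavior and the local power of the Markov tests remain to be studied, as do versions for higher-order chains and cross-transcripts.

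\begin{thebibliography}{99}\small

\bibitem[A\"it-Sahalia et al.(2010)]{ait10}
A\"it-Sahalia, Y., Fan, J., Jiang, J. (2010) Nonparametric tests of the Markov hypothesis in continuous-time models. \emph{Annals of Statistics} 38, 3129--3163.

\bibitem[Amig\'o and Dale(2026)]{amigo26}
Amig\'o, J.M., Dale, R. (2026) Entropic and algebraic transcript-based tools in time series analysis. arXiv:2605.29780.

\bibitem[Amig\'o et al.(2012)]{amigo12}
Amig\'o, J.M., Monetti, R., Aschenbrenner, T., Bunk, W. (2012) Transcripts: an algebraic approach to coupled time series. \emph{Chaos} 22, 013105.

\bibitem[Bandt and Pompe(2002)]{bandt02}
Bandt, C., Pompe, B. (2002) Permutation entropy: a natural complexity measure for time series. \emph{Physical Review Letters} 88, 174102.

\bibitem[Besag and Mondal(2013)]{besag13}
Besag, J., Mondal, D. (2013) Exact goodness-of-fit tests for Markov chains. \emph{Biometrics} 69, 488--496.

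\bibitem[Chen and Hong(2012)]{chen12}
Chen, B., Hong, Y. (2012) Testing for the Markov property in time series. \emph{Econometric Theory} 28, 130--178.

\bibitem[Diaconis and Freedman(1980)]{diaconis80}
Diaconis, P., Freedman, D. (1980) De Finetti's theorem for Markov chains. \emph{Annals of Probability} 8, 115--130.

\bibitem[Elizalde(2009)]{elizalde09}
Elizalde, S. (2009) The number of permutations realized by a shift. \emph{SIAM Journal on Discrete Mathematics} 23, 765--786.

\bibitem[Gross(1975)]{gross75}
Gross, L. (1975) Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics} 97, 1061--1083.

\bibitem[Guo et al.(1988)]{guo88}
Guo, M.Z., Papanicolaou, G.C., Varadhan, S.R.S. (1988) Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Communications in Mathematical Physics} 118, 31--59.

\bibitem[Kim et al.(2022)]{kim22}
Kim, I., Neykov, M., Balakrishnan, S., Wasserman, L. (2022) Local permutation tests for conditional independence. arXiv:2112.11666.

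\bibitem[Monetti et al.(2009)]{monetti09}
Monetti, R., Bunk, W., Aschenbrenner, T., Jamitzky, F. (2009) Characterizing synchronization in time series using information measures extracted from symbolic representations. \emph{Physical Review E} 79, 046207.

\bibitem[Paparoditis and Politis(2002)]{papa02}
Paparoditis, E., Politis, D.N. (2002) The local bootstrap for Markov processes. \emph{Journal of Statistical Planning and Inference} 108, 301--328.

\bibitem[Pethel and Hahs(2014)]{pethel14}
Pethel, S.D., Hahs, D.W. (2014) Exact significance test for Markov order. \emph{Physica D} 269, 42--47.

\bibitem[Wei\ss{} and Amig\'o(2026a)]{weiss26a}
Wei\ss, C.H., Amig\'o, J.M. (2026a) Transcripts and algebraic distances in time series: stochastic properties and nonparametric dependence tests. arXiv:2605.25478.

\bibitem[Wei\ss{} and Amig\'o(2026b)]{weiss26b}
Wei\ss, C.H., Amig\'o, J.M. (2026b) Using transcripts for nonparametric monitoring of serial dependence. arXiv:2605.26572.

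\bibitem[Whittle(1955)]{whittle55}
Whittle, P. (1955) Some distribution and moment formulae for the Markov chain. \emph{Journal of the Royal Statistical Society B} 17, 235--242.

\bibitem[Zhou et al.(2023)]{zhou23}
Zhou, Y., Shi, C., Li, L., Yao, Q. (2023) Testing for the Markov property in time series via deep conditional generative learning. arXiv:2305.19244.

\end{thebibliography}
\end{document}
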